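# An Ordinal Hierarchy of Unfold/Fold Derivations for Logic Programs with Presburger Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unfold/fold rules of Fioravanti, Pettorossi, and Proietti are applied relative to a local stratification, which maps ground atoms to ordinals. We determine how the size of these ordinals affects what can be derived. We use Presburger constraints and a correct fragment of the rules. In this fragment, folding and negative unfolding obey a safety condition, definitions are eliminated only from stratified programs, and the only fact taken from the perfect model is that every value is a natural number.

Let $P$ and $Q$ be stratified programs whose predicate of interest occurs only in heads, and let each clause of $P$ for that predicate contain a negative literal. We prove that $Q$ is derivable from $P$ with ordinary stratifications iff Peano arithmetic proves the two programs equivalent. It is derivable with ordinals bounded below $\omega\cdot(n+1)$ iff the equivalence follows from Peano arithmetic and the true $\Pi_{2n+1}$ sentences. This hierarchy is strict, and ordinals below $\omega^2$ suffice for every equivalent pair.

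## 1 Introduction

In rule-based program development, a program that is easy to understand is made efficient by small steps, such as unfolding and folding [19]. Fioravanti, Pettorossi, and Proietti [8] gave such rules for constraint logic programs with negation, including rules that unfold and fold negative literals. Each of their transformation sequences is constructed relative to a *local stratification* $\sigma$, which assigns a countable ordinal to every ground atom. The purpose of $\sigma$ is to ensure that every program in the sequence has a perfect model.

We ask whether $\sigma$ also affects *what can be derived*. Suppose that the initial and the final program are stratified in the ordinary sense, predicate by predicate. Is anything gained by passing through programs that are only locally stratified? If so, how large must the ordinals be? The following example suggests that there is something to gain.

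**Example 1.** Let the constraints $\mathit{step}$ and $\mathit{halt}$ describe a register machine with initial configuration $c_0$. Consider the program:

$$
\begin{array}{l}
\mathit{run}(C)\leftarrow \mathit{step}(C,C')\wedge \mathit{run}(C')\\
\mathit{run}(C)\leftarrow \mathit{halt}(C)\wedge\neg \mathit{ok}\\
\mathit{ok}\leftarrow\neg \mathit{run}(c_0)
\end{array}
$$

Unfolding $\neg\mathit{ok}$ turns the second clause into $\mathit{run}(C)\leftarrow \mathit{halt}(C)\wedge \mathit{run}(c_0)$. Now $\mathit{run}$ has no base case, so its clauses can be deleted, and we derive the fact $\mathit{ok}$. None of these steps inspects the machine. However, the program is locally stratified iff the machine does not halt. The derivation has converted that side condition into a fact.

Our main result (Theorem 1 in Section 4) measures this effect exactly. The *height* of a derivation is the supremum of the ordinals it uses, and PA is Peano arithmetic.

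| $Q$ is derivable from $P$ by a derivation that is | iff their equivalence is |
|---|---|
| stratified | provable in PA |
| of finite height | provable in PA from the true $\Pi_1$ sentences |
| of height below $\omega\cdot(n+1)$ | provable in PA from the true $\Pi_{2n+1}$ sentences |
| of height below $\omega^2$, or of any height | true |

Thus each block of $\omega$ strata is worth exactly two quantifiers.

The theorem concerns stratified programs $P$ and $Q$ with Presburger constraints, in which the predicate of interest occurs only in heads. Each clause of $P$ for this predicate must contain a negative literal, and Example 4 shows that this hypothesis cannot be dropped. We restrict the rules of [8] in three ways.

1. We add a *safety* condition, because Seki [16] showed that the original conditions do not ensure correctness.
2. The rules of constraint addition and deletion may consult the perfect model. We keep only the instance which says that every value is a natural number.
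3. We eliminate definitions only from stratified programs.

Section 2 fixes our notation, and Section 3 presents the rules. Section 4 proves the theorem, with the longer arguments deferred to the appendices. Section 5 gives examples, and Section 6 discusses related work.

## 2 Preliminaries

### 2.1 Syntax and Semantics of Programs

A *constraint* is a first order formula interpreted in $\mathcal D=(\mathbb N,0,1,+,\le)$. We write $\mathrm{Th}(\mathcal D)$ for the theory of this structure. A single letter may denote a tuple of variables or terms.

A *clause* has the form $H\leftarrow c\wedge G$, where $H$ is an atom, $c$ is a constraint, and the *goal* $G$ is a multiset of literals. A variable is *local* if it is free in the body and does not occur in $H$. A *ground instance* of the clause is $v(H)\leftarrow v(G)$, where $v$ is a valuation satisfying $c$. A *program* is a finite set of clauses. Its *components* are the strongly connected components of its predicate dependency graph.

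A program is *locally stratified* w.r.t. a function $\sigma$ from ground atoms to countable ordinals if every ground instance, with head $H$, satisfies $\sigma(H)\ge\sigma(A)$ for each positive literal $A$ and $\sigma(H)>\sigma(A)$ for each negative literal $\neg A$. A *level mapping* is a function from atoms to $\mathbb N$ that depends only on the predicate. A program is *stratified* if some level mapping satisfies these inequalities in every clause.

Let $M$ be a set of ground atoms. An *$M$-proof* in $P$ is a finite tree of ground literals in which each atom and its children form a ground instance of a clause of $P$, and each negative literal is a leaf that is true in $M$. The set $M$ is *stable* for $P$ if it consists exactly of the atoms that have $M$-proofs. A locally stratified program has exactly one stable set, its *perfect model* [2].

The *completion* $\mathrm{Comp}(P)$ states, for each predicate $r$ of $P$, that $r(X)$ holds iff it is the head of an instance of a clause whose body holds.

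### 2.2 Programs in Arithmetic

We use standard facts about PA and its coding of finite objects [9]. In particular, PA proves every sentence of $\mathrm{Th}(\mathcal D)$. For $n\ge0$, let
$$T_n=\mathrm{PA}+\{\varphi\mid\varphi\text{ is a true }\Pi_{2n+1}\text{ sentence}\}.$$

For a stratified program $P$ and a predicate $r$, we define an arithmetical formula $\Phi^P_r(X)$ by recursion on the components. It says that $r(X)$ has a finite proof tree made of clauses for the component of $r$, where literals of lower components are evaluated by their own formulas. By induction on the components, PA proves the following.

- **(F1)** The formulas $\Phi^P_r$ define a stable set for $P$.
- **(F2)** If given arithmetical formulas define a stable set for $P$, then they are equivalent to the $\Phi^P_r$.

We fix a *predicate of interest* $p$, and we write $E(P,Q)$ for the sentence $\forall X\,(\Phi^P_p(X)\leftrightarrow\Phi^Q_p(X))$.

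The program $\mathit{Lib}$ consists of the following clauses.

$$
\begin{array}{l}
\mathit{nat}(N)\leftarrow N=0\\
\mathit{nat}(N)\leftarrow N=V+1\wedge \mathit{nat}(V)\\
\mathit{times}(X,Y,Z)\leftarrow Y=0\wedge Z=0\\
\mathit{times}(X,Y,Z)\leftarrow Y=V+1\wedge Z=W+X\wedge \mathit{times}(X,V,W)
\end{array}
$$

## 3 The Transformation Rules

A *transformation sequence using $\sigma$* is a sequence $P_0,\dots,P_l$ of programs, all locally stratified w.r.t. $\sigma$, in which each step applies one of the rules below. Local stratification needs to be checked only for $P_0$ and for the clauses added by R7 [8, Proposition 1]. Rules R1–R8 are those of [8].

**R1. Definition Introduction.** Add clauses $\mathit{new}(X)\leftarrow c_i\wedge G_i$, called *definitions*. The predicate $\mathit{new}$ differs from $p$ and has not yet occurred in the sequence. The variables $X$ are distinct and each is free in some body. The predicates of the $G_i$ occur in $P_0$. On the atoms of $\mathit{new}$, $\sigma$ must take the least values that make these clauses locally stratified.

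**R2. Definition Elimination.** Delete all clauses for a predicate, other than $p$, on which $p$ does not depend.

**R3. Positive Unfolding.** Replace $H\leftarrow c\wedge A\wedge G$ by the clauses $H\leftarrow c\wedge A=K_i\wedge c_i\wedge G_i\wedge G$. Here $K_i\leftarrow c_i\wedge G_i$ ranges over the current clauses, renamed apart, for which $c\wedge A=K_i\wedge c_i$ is satisfiable.

**R4. Negative Unfolding.** Given $H\leftarrow c\wedge\neg A\wedge G$, take the clauses $K_i\leftarrow c_i\wedge G_i$ as in R3. Suppose that, under $c$, each $A=K_i\wedge c_i$ is equivalent to $X_i=t_i\wedge d_i$, where $\vartheta_i=\{X_i/t_i\}$ is an idempotent substitution for variables of the $i$-th clause. Suppose also that the free variables of $d_i\wedge G_i\vartheta_i$ are free in $c\wedge A$.

Replace the given clause by all clauses with satisfiable constraints that are obtained as follows. Delete $\neg A$ and, for each $i$, add either $\neg d_i$, or $d_i$ together with the complement of one literal of $G_i\vartheta_i$.

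**R5. Positive Folding.** Let $K\leftarrow d_i\wedge G_i$ be all the definitions introduced for some predicate, renamed apart, with each $G_i$ non-empty. Replace the clauses $H\leftarrow c\wedge d_i\vartheta\wedge G_i\vartheta\wedge G$ by $H\leftarrow c\wedge K\vartheta\wedge G$. For each local variable $Y$ of the $i$-th definition, $Y\vartheta$ must be a variable occurring neither in $H,c,G$ nor in the image of another variable of $d_i\wedge G_i$.

**R6. Negative Folding.** Let $K\leftarrow d\wedge A$ be the only definition introduced for some predicate, and let it have no local variables. In a clause with constraint $c\wedge d\vartheta$, replace $\neg A\vartheta$ by $\neg K\vartheta$.

**R7. Replacement.** Apply one of the following laws. We keep the numbering of [8], whose law (3) only reorders a goal.

- (1), (2) Add or delete a clause whose goal contains both $A$ and $\neg A$, or contains the head.
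- (4) Delete a repeated atom from a goal.
- (5) In the presence of $H\leftarrow c\wedge G$, add or delete $H\leftarrow c\wedge d\wedge G\wedge G'$.
- (6) Replace $H\leftarrow c\wedge A\wedge G$ and $H\leftarrow c\wedge\neg A\wedge G$ by $H\leftarrow c\wedge G$.
- (7) Add or delete a clause with an unsatisfiable constraint.
- (8) Replace a constraint by one with the same projection onto the variables of the head and the goal.
- (9) If $c$ is equivalent to $c_1\vee c_2$, replace $H\leftarrow c\wedge G$ by $H\leftarrow c_1\wedge G$ and $H\leftarrow c_2\wedge G$, or conversely.
- (10) If $X$ does not occur in $t$, replace $H\leftarrow X=t\wedge c\wedge G$ by $(H\leftarrow c\wedge G)\{X/t\}$, or conversely.

**R8. Deletion of Useless Predicates.** The members of a set $S$ of predicates are *useless* if every clause for a member of $S$ has a positive literal whose predicate is in $S$. Delete the clauses for a useless predicate.

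Rules R9 and R10 of [8] add or delete a constraint on the strength of an implication that is true in the perfect model. We retain one consequence of R9 and law (7).

**R9′. Domain Closure.** If $P_0$ defines $\mathit{nat}$ as $\mathit{Lib}$ does, delete a clause containing a literal $\neg\mathit{nat}(t)$.

**Definition 1 [Safe Sequence].** A sequence using $\sigma$ is *safe* if R2 is applied only at its end, and there is a function $\pi$, which is either $\sigma$ or a level mapping, with the following properties.

- **(S1)** In every ground instance of a clause of the sequence, with head $H$, each positive literal $A$ satisfies $\pi(A)\le\pi(H)$.
- **(S2)** In the clauses produced by a step of R4, this inequality is strict for the positive literals which that step adds.
- **(S3)** Every definition used by R5 is unfolded, earlier or later, by R3, and it stays in the program until then. In every ground instance of the definition, $\pi$ has the same value on the unfolded atom and on the head.

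Safe sequences satisfy the admissibility conditions of [8]. The definition combines the ideas of two published repairs. For constant $\pi$, (S2) is Seki's restriction on negative unfolding [16]. For $\pi=\sigma$, (S1) and (S2) hold automatically, and (S3) is a tightness condition like that of Pettorossi, Proietti, and Senni [15].

As in the examples of [8], sequences may be concatenated.

**Definition 2 [Derivation and Height].** A *derivation* is a finite concatenation of safe sequences, each with its own $\sigma$ and its own definitions, in which R2 is applied only to stratified programs. Its *height* is the supremum of the values that these functions $\sigma$ take on the predicates of their sequences. A derivation is *stratified* if its height is finite, all its programs are stratified, and each $\pi$ is a level mapping.

## 4 Derivability and Provability

The argument has four parts. We first translate derivations into arithmetical proofs. We then derive rules for extending a program and for reasoning by cases. With these rules we simulate PA by stratified derivations. Finally, we show how the ordinals supply additional axioms.

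### 4.1 From Derivations to Proofs

**Proposition 1 [Preservation of Stability].** *Let $P_0,\dots,P_l$ be a safe sequence without R2, and let $M_0$ be stable for $P_0$. Let $M$ extend $M_0$ by the heads of those ground instances of definitions whose bodies are true in $M_0$. Then $M$ is stable for $P_l$.*

**Proposition 2.** *Let $P$ and $Q$ be stratified, and suppose that there is a derivation of $Q$ from $P$. Then $E(P,Q)$ is true. It is provable in PA if the derivation is stratified, and in $T_n$ if the height is below $\omega\cdot(n+1)$.*

Both proofs are in Appendix A.

### 4.2 From Proofs to Derivations

We apply laws (7), (8), and (10) silently. Thus we ignore clauses with unsatisfiable constraints, we insert equations $X=X$ where R1 or R6 needs them, and we keep accidentally identical clauses distinct. Unless stated otherwise, $\sigma$ is a level mapping, extended to new predicates as R1 requires. The programs we construct are then stratified: give each new predicate the level that R1 would give it if all constraints were true.

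**Lemma 1 [Extension].** *Let $U\cup W$ be stratified, and suppose that the head predicates of $W$ differ from $p$ and do not occur in $U$. Then there is a stratified derivation of $U\cup W$ from $U$.*

*Proof.* Introduce a fact $t\leftarrow$, with all other predicates at positive levels. For each clause $H\leftarrow c\wedge G$ of $W$, add $H\leftarrow c\wedge t\wedge\neg t\wedge G$ by law (1), and unfold $t$. Since $p$ does not depend on $t$, we may eliminate the fact by R2. In a second sequence, R4 removes the literals $\neg t$. Both sequences are safe with constant $\pi$. ∎

The inverse of law (6) is not among the rules. It can nevertheless be derived in the presence of a negative literal.

**Lemma 2 [Splitting].** *Let a clause $\gamma$ contain $\neg A$, where the predicate of $A$ occurs in $P_0$. Let $A'$ be an atom with $\sigma(A')<\sigma(A)$ under all valuations. Then $\gamma$ can be replaced by the two clauses obtained by adding $A'$ and $\neg A'$, respectively, to its goal. Rule R5 is not used, and $A'$ is the only positive literal added by R4.*

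*Proof.* Let $Y$ list the variables of $A$ and $A'$. Introduce $e(Y)\leftarrow A$, and fold $\neg A$ into $\neg e(Y)$ by R6. Add $e(Y)\leftarrow A'\wedge\neg A'$ by law (1), and unfold $\neg e(Y)$ by R4. ∎

Whenever we split, $\pi$ will be a level mapping with values 0 and 1. It will be 0 on $A'$, and 1 on $e$ and on the head of $\gamma$, so the steps are safe. Auxiliary predicates such as $e$ are eventually removed by R2, and we do not mention them again.

Fix a 0-ary predicate $g$ that has no clauses. A clause is *guarded* if it contains $\neg g$.

**Definition 3 [Base].** A *base* is a stratified program $B$, not mentioning $p$ or $g$, in which each head has distinct variables as arguments and each clause with local variables has a positive literal. It is *standard* if it includes $\mathit{Lib}$ and its other clauses do not mention $\mathit{nat}$ or define $\mathit{times}$.

A program $U\supseteq B$ is *built on* $B$ if $U-B$ has no clause for $g$ or for a predicate of $B$. The *$B$-part* of a clause is the conjunction of its constraint and of its literals over predicates of $B$.

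Let $\varphi$ be a first order formula over a base. Following Lloyd and Topor [12], we represent it by an atom $[\varphi]$ whose arguments are the free variables of $\varphi$. If $\varphi$ is an atom or a constraint, we use the clause $[\varphi]\leftarrow\varphi$. Otherwise we use the clauses
$$[\neg\varphi]\leftarrow\neg[\varphi],\qquad[\varphi\wedge\psi]\leftarrow[\varphi]\wedge[\psi],\qquad[\exists Y\varphi]\leftarrow[\varphi].$$
Adding these clauses yields a base whose completion proves $[\varphi]\leftrightarrow\varphi$. In arithmetical formulas we express multiplication by $\mathit{times}$.

For a standard base $B$, the theory $\mathrm{Ind}(B)$ consists of $\mathrm{Th}(\mathcal D)$, $\mathrm{Comp}(B)$, the sentence $\forall N\,\mathit{nat}(N)$, and the *induction axioms*
$$\mathit{Cl}(Z)\wedge r(X)\rightarrow\varphi_r(X,Z)\qquad(r\in S).$$
Here $S$ is a component of $B$, and the predicates in the formulas $\varphi_r$ neither belong to $S$ nor depend on it. The formula $\mathit{Cl}(Z)$ says that the clauses for $S$ hold when each $r\in S$ is replaced by $\varphi_r(\cdot,Z)$.

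**Lemma 3.** *$\mathrm{Ind}(B)$ proves the axioms of PA, numerical induction for all formulas without $\mathit{nat}$, and $r(X)\leftrightarrow\Phi^B_r(X)$ for each predicate $r$ of $B$.*

*Proof.* The axioms for $S=\{\mathit{nat}\}$, together with $\forall N\,\mathit{nat}(N)$, give numerical induction. Hence $\mathit{times}$ is the graph of a function satisfying the equations for multiplication. This gives PA and the equivalences for $\mathit{Lib}$.

Now take another component $S$, and assume the equivalences for the lower components. For $\varphi_r=\Phi^B_r$, the premise $\mathit{Cl}$ follows from (F1), so $r\rightarrow\Phi^B_r$. The converse follows from $\mathrm{Comp}(B)$ by induction on the height of a proof tree. ∎

**Proposition 3 [Deletion by Induction].** *Let $U$ be a stratified program built on a standard base $B$. If $\mathrm{Ind}(B)$ refutes the $B$-part of a guarded clause $\gamma\in U$, then there is a stratified derivation of $U-\{\gamma\}$ from $U$.*

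The proof is in Appendix B. We now come to the axioms supplied by the ordinals.

**Definition 4 [Machine and Ranking].** A *machine* consists of finitely many *moves* $(c_i,t_i)$ and a *jump* constraint $j(C,C')$. Each $c_i$ is a constraint on the tuple $C$, and each $t_i$ is a tuple of terms in $C$ of the same length. A *ranking* is an ordinal-valued function $\rho$ such that $c_i$ implies $\rho(C)\ge\rho(t_i)$, and $j(C,C')$ implies $\rho(C)>\rho(C')$.

Given a machine and an arithmetical formula $\beta(N,C)$, let $\Theta_\beta$ be the universal closure of the conjunction of
$$\beta(N+1,C)\rightarrow\bigvee_i\big(c_i\wedge\beta(N,t_i)\big)\quad\text{and}\quad\beta(0,C)\rightarrow\exists C'\,\exists N\,\big(j(C,C')\wedge\beta(N,C')\big).$$
Write $b(N,C)$ for $[\beta(N,C)\wedge\Theta_\beta]$. A true instance of $b$ would yield a run with infinitely many jumps, so $b$ is empty if the machine has a ranking. The next proposition shows that the rules can exploit this fact, even when PA cannot prove it.

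**Proposition 4 [Deletion by Descent].** *Let $U$ be a stratified program built on a standard base that includes the clauses for $b$. Let $\gamma\in U$ be a guarded clause containing an instance of $b(N,C)$. If the machine has a ranking bounded by $\omega\cdot n+1$, then there is a derivation of $U-\{\gamma\}$ from $U$ of height below $\omega\cdot(n+1)$.*

**Proposition 5.** *For every true $\Pi_{2n+1}$ sentence $\varphi$ there are a machine with a ranking bounded by $\omega\cdot n+1$ and a formula $\beta$ such that PA proves both $\Theta_\beta$ and $\neg\varphi\rightarrow\exists N\,\exists C\,\beta(N,C)$.*

Both proofs are in Appendix C. We can now prove the main result.

**Theorem 1 [Power of Derivations].** *Let $P$ and $Q$ be stratified programs over $\mathcal D$ in which $p$ occurs only in heads. Suppose that every clause of $P$ for $p$ contains a negative literal. Then, for derivations in the sense of Definition 2:*

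*(a) $Q$ has a stratified derivation from $P$ iff $\mathrm{PA}\vdash E(P,Q)$.*

*(b) For every $n\ge0$, $Q$ has a derivation from $P$ of height below $\omega\cdot(n+1)$ iff $T_n\vdash E(P,Q)$.*

*(c) $Q$ has a derivation from $P$ iff their perfect models agree on $p$. In that case it has one of height below $\omega^2$.*

*Proof.* The only-if parts are Proposition 2. Every true sentence is provable in some $T_n$, so (c) follows from (b). We prove the remaining parts together, choosing all auxiliary names outside $P$ and $Q$.

*Step 1: Preparation.* Add a fact $\mathit{tt}\leftarrow$, and give all heads distinct variables as arguments. Put $\mathit{tt}$ and $g$ below all other predicates. By Lemma 2, we can insert $\mathit{tt}$ or $\neg g$ into any clause that has a negative literal, since unfolding deletes the other branch.

Insert both into the clauses $p(X)\leftarrow c_i\wedge G_i$. In a new sequence, with constant $\pi$, introduce $a(X)\leftarrow c_i\wedge G_i\wedge\mathit{tt}$, fold the clauses for $p$, and unfold $\mathit{tt}$ in the definitions. We obtain $P$, with $p$ renamed $a$, together with
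$$p(X)\leftarrow a(X)\wedge\neg g.$$
If $p$ has no clauses, we obtain this clause by adding $p(X)\leftarrow a(X)\wedge\neg a(X)\wedge\neg g$ and unfolding $\neg a(X)$.

By Lemma 1, add $\mathit{Lib}$ and a copy of $Q$ with fresh predicates, in which $p$ is renamed $q$. Insert $\mathit{tt}$ into the non-empty goals that are entirely negative. In the clauses with empty goals, quantify the local variables inside the constraint. The clauses other than the one for $p$ now form a standard base $B$.

*Step 2: Two deletions.* We claim that any guarded clause containing $a(X)\wedge\neg q(X)$ or $q(X)\wedge\neg a(X)$ can be deleted by a derivation of the required kind. In case (a), this follows from Lemma 3 and Proposition 3.

In case (b), PA proves $\varphi\rightarrow E(P,Q)$ for some true $\Pi_{2n+1}$ sentence $\varphi$. Take $\beta$ from Proposition 5, and extend $B$ by the clauses for $b$ and by $z\leftarrow b(N,C)$. Then $\mathrm{Ind}(B)$ proves $\neg z\rightarrow\forall X\,(a(X)\leftrightarrow q(X))$. Split the given clause on $z$. Proposition 3 deletes the negative branch. After unfolding $z$, Proposition 4 deletes the positive branch.

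*Step 3: Exchanging the programs.* Split the clause for $p$ on $q(X)$, and delete the negative branch. This leaves
$$p(X)\leftarrow a(X)\wedge q(X)\wedge\neg g.$$
By Lemma 1, add $f(X)\leftarrow\neg a(X)\wedge q(X)\wedge\neg g$. With $p$ above $f$, add $p(X)\leftarrow f(X)\wedge\neg f(X)$ and unfold its positive literal. Delete the clause for $f$ by Step 2, and unfold $\neg f(X)$. We have now added
$$p(X)\leftarrow\neg a(X)\wedge q(X)\wedge\neg g,$$
and law (6) yields $p(X)\leftarrow q(X)\wedge\neg g$.

*Step 4: Restoring the names.* Eliminate $a$ and the predicates that came from $P$, other than $p$. Add $Q$ with only $p$ renamed, say to $q'$, and prepare it as in Step 1. The two copies of $Q$ are equivalent in PA, so Step 3 replaces $q$ by $q'$. Finally, unfold $\neg g$, $q'$, and the occurrences of $\mathit{tt}$, and eliminate the auxiliary predicates. The result is $Q$. ∎

Since $E(P,Q)$ is symmetric, the theorem has the following consequence, although the individual rules are not reversible.

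**Corollary 1.** *If, in addition, every clause of $Q$ for $p$ contains a negative literal, then in each of the classes of Theorem 1, $Q$ is derivable from $P$ iff $P$ is derivable from $Q$.*

## 5 Examples of Use of the Theorem

### 5.1 Theorem Proving: The Hierarchy Is Strict

**Example 2.** For an arithmetical sentence $\varphi$, let $P_\varphi$ consist of $p\leftarrow\neg[\neg\varphi]$ and the clauses for $[\neg\varphi]$ and $\mathit{times}$. Let $Q=\{p\leftarrow\}$. Then PA proves $E(P_\varphi,Q)\leftrightarrow\varphi$.

If $\varphi$ states the consistency of PA, then $Q$ has a derivation of finite height from $P_\varphi$. By Gödel's theorem, it has no stratified derivation.

The theorems of $T_n$ are true and form a $\Sigma_{2n+2}$ set, whereas the true $\Pi_{2n+3}$ sentences form a $\Pi_{2n+3}$-complete set. So $T_{n+1}$ proves a sentence $\varphi$ that $T_n$ does not. The least height of a derivation of $Q$ from $P_\varphi$ is then at least $\omega\cdot(n+1)$ and below $\omega\cdot(n+2)$. Hence the bound $\omega^2$ in Theorem 1(c) is optimal.

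### 5.2 Dead Code Removal: Goodstein Sequences

**Example 3.** Let $\psi(X)$ say that the Goodstein sequence starting at $X$ terminates. Let $P$ consist of $p(X)\leftarrow\neg[\psi(X)]$ and its auxiliary clauses, and let $Q$ be empty. Then $E(P,Q)$ is equivalent in PA to Goodstein's theorem, a true $\Pi_2$ sentence. So $Q$ has a derivation of height below $\omega\cdot2$.

Suppose that it had one of finite height. Write $\psi(X)$ as $\exists Y\,\chi(X,Y)$, with $\chi$ bounded and $Y$ bounding the length of the sequence. For some true sentence $\forall Y\,\theta(Y)$ with $\theta$ bounded, PA would prove $\forall X\,\exists Y\,(\chi(X,Y)\vee\neg\theta(Y))$. The lengths of Goodstein sequences would then be bounded by a provably recursive function of PA, which is false [6,10]. Thus this transformation between stratified programs requires infinitely many strata.

### 5.3 The Need for a Negative Literal

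**Example 4.** The programs $\{p\leftarrow\}$ and $\{p\leftarrow q,\ q\leftarrow\}$ are equivalent, but the second is not derivable from the first. Indeed, every rule preserves the existence of a clause for $p$ with an empty goal and a satisfiable constraint.

## 6 Related Work and Conclusions

Work on unfold/fold rules with negation has mainly addressed their correctness [8,15,16] and their use as decision procedures for special classes of formulas [7,14]. Our proof of Proposition 1 adapts the weight arguments of [8,15,19]. For functional programs, Zhu [20] gave a necessary condition for derivability. We know of no earlier exact characterization of derivability for the rules considered here, nor of any result relating it to the height of the stratification.

The expressiveness of the *programs* is well understood. Stratified programs reach all levels of the arithmetical hierarchy [1], and locally stratified programs define the hyperarithmetical sets [4]. Cholak and Blair [5] proved that local stratifiability is $\Pi^1_1$-complete. The idea of encoding register machines in this property, which we use in Example 1 and Proposition 4, appears in their work. These results do not say how much of that complexity a derivation between stratified programs can exploit.

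On the logical side, $\mathrm{Ind}(B)$ resembles Stärk's inductive extension of a program [18]. Theorem 1(a) is analogous to the equivalence of cyclic arithmetic and PA [3,17]. Here, however, cut and the quantifier rules have to be derived from rules that rewrite clauses.

It is classical that induction along recursive well-orderings proves all true arithmetical sentences [11], and that the canonical $\omega$-proofs of such sentences have height below $\omega^2$ (see [13]). Pakhomov, Rathjen, and Rossegger [13], using a theorem of Ash and Knight, obtain every true $\Pi_{2n+1}$ sentence by iterating reflection along an order of type $\omega^n+1$. Proposition 5 and the rank formulas of Appendix A are versions of this known correspondence between ordinals and quantifiers, and we claim no novelty for the idea. Our contribution is that the transformation rules realize it exactly.

Two questions remain. The first concerns our restriction on R2. Without it, the construction of Lemma 1 can add programs with non-arithmetical perfect models. Parts (a) and (c) of Theorem 1 are unaffected, but we do not claim the only-if part of (b), and one should expect stronger theories to appear. The second is whether bounding the number of levels in a stratified derivation yields familiar fragments of PA.

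## 7 Appendices

### 7.1 Appendix A

*Proof of Proposition 1.* New predicates do not occur before their introduction, so we may assume that all definitions are introduced first. Let $P'$ be the resulting program. The set $M$ is stable for $P'$. Call an atom *foldable* if the definitions of its predicate are used by R5. Call such a definition *pending* until the unfolding required by (S3).

For $A\in M$, let $w(A)$ be the minimum, over the $M$-proofs of $A$ in $P'$, of the number of nodes that are non-foldable atoms $A'$ with $\pi(A')=\pi(A)$. For a ground instance $\gamma$ with head $A$ and true body, let $w(\gamma)$ be the sum of $w(A')$ over the occurrences of positive literals $A'$ with $\pi(A')=\pi(A)$. By (S1), $\pi$ never increases from an atom to its positive children. Hence:

> (†) If $\delta$ is a ground instance of a definition, with true body and foldable head $K$, then $w(K)\le w(\delta)$.

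A *witness* for $A\in M$ is a ground instance $\gamma$ with head $A$ and true body such that either $w(\gamma)<w(A)$, or $w(\gamma)=w(A)$ and $\gamma$ is an instance of a pending definition. In the first case the witness is *strict*. We show that every program from $P'$ onwards has two properties:

- **(I1)** $M$ is a model of the program.
- **(I2)** Every $A\in M$ has a witness in the program.

These properties imply stability. By (I1), every atom with an $M$-proof is in $M$. For the converse, let $f(A)$ be 1 if $A$ is foldable and 0 otherwise. Bodies of definitions contain no foldable atoms. So the triple $(\pi(A),w(A),f(A))$ decreases lexicographically from $A$ to the positive literals of its witness, and induction gives an $M$-proof of $A$.

The program $P'$ satisfies (I1). It also satisfies (I2): take the instance at the root of a proof of minimal weight. Now consider a further step. We must check (I1) for the added clauses, and (I2) when a witness is removed. By (S3), a removed witness is strict unless the step is the required unfolding of its definition.

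*Rule R3.* If a derived body is true, then the unfolded atom $A'$ is true by (I1), and so is the old body. For (I2), replace $A'$ in the witness for $A$ by the body of a witness for $A'$. If $\pi(A')<\pi(A)$, the weight is unchanged, by (S1). Otherwise it does not increase. If the old clause was pending, then $\pi(A')=\pi(A)$ and the witness for $A'$ is strict, so the new witness is strict.

*Rule R4.* By stability, $\neg A'$ is true iff no ground instance with head $A'$ has a true body. So the old body is true iff one of the derived bodies is. By (S2), the added literals contribute no weight.

*Rule R5.* If the folded body is true, then $K\vartheta$ is the head of a true instance of some definition. The variable condition lets us give the local variables the values they have in that instance, without affecting $H$, $c$, or $G$. This makes an old body true, which proves (I1).

Conversely, a removed witness for $A$ yields an instance of the folded clause with a true body. If the new atom has the same value of $\pi$ as $A$, then (†) shows that the weight does not increase. Otherwise the new atom contributes nothing.

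*Rule R6.* Under $d\vartheta$, the two negative literals have the same truth value. The positive literals are unchanged.

*Rule R7.* The added clauses are consequences of the old ones in $\mathcal D$. The clauses deleted by laws (1) and (7) have no true bodies, and those deleted by law (2) provide no strict witnesses. Under each remaining law, a witness survives, possibly with fewer literals.

*Rules R8 and R9′.* An atom with a useless predicate has no finite proof, so it is not in $M$. All atoms of $\mathit{nat}$ are in $M$, by numerical induction. Thus no witness is removed. ∎

*Proof of Proposition 2.* Start with the stable set defined by the formulas $\Phi^P_r$, and carry it along the derivation by Proposition 1. Each extension is explicitly defined, so the set remains arithmetical, and its interpretation of $p$ does not change. When R2 is applied, the current program $U$ is stratified, so by (F2) the set is the one defined by the $\Phi^U_r$. Rule R2 does not change the formula for $p$, and by (F1) we can continue with the formulas of the smaller program. At the end, (F2) for $Q$ gives $E(P,Q)$.

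For a fixed derivation, this argument uses finitely many true Presburger sentences, the coding of finite trees, and induction on the triples $(\pi(A),w(A),f(A))$. If each $\pi$ is a level mapping, it can therefore be carried out in PA.

It remains to treat a sequence with $\pi=\sigma$, where all values of $\sigma$ are below $\omega\cdot n+k$ for some $k\ge1$. We replace $\sigma$ by a function definable in $T_n$.

Form a graph on the ground atoms of the predicates of the sequence. Draw an edge from $A$ to $A'$ for each inequality $\pi(A)\ge\pi(A')$ required by (S1) or (S3), and a *strict* edge for each inequality $\pi(A)>\pi(A')$ required by (S2). Both kinds of edges are defined by constraints. Write $A\succ A'$ if there is a path from $A$ to $A'$ containing a strict edge. This relation is transitive and $\Sigma_1$. Define:

$$
\begin{aligned}
R_0(A)&\equiv\mathit{true},\\
R_i^j(A)&\equiv\text{there is a chain }A=A_0\succ\dots\succ A_j\text{ with }R_i(A_j),\\
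R_{i+1}(A)&\equiv\forall j\,R_i^j(A).
\end{aligned}
$$

By induction on $i$, the formula $R_i^j(A)$ is $\Sigma_{2i+1}$ and implies $\sigma(A)\ge\omega\cdot i+j$. Hence $\forall A\,\neg R_n^k(A)$ is a true $\Pi_{2n+1}$ sentence, and it is available in $T_n$.

Again by induction on $i$, PA proves that $R_i^j(A')$ implies $R_i^j(A)$ whenever there is a path from $A$ to $A'$. In particular, $R_i^{j+1}(A)$ implies $R_i^j(A)$. So in $T_n$ we can define $\pi'(A)=(i,j)$, where $i\le n$ is greatest with $R_i(A)$, and $j$ is greatest with $R_i^j(A)$.

Provably, $\pi'$ does not increase lexicographically along edges, and it decreases along strict edges. Thus $\pi'$ satisfies (S1)–(S3), which is all that the proof of Proposition 1 requires of $\pi$. Since PA proves lexicographic induction on tuples of fixed length, the argument goes through in $T_n$. ∎

### 7.2 Appendix B

We first simulate first order reasoning inside a single sequence. The main obstacle is that R4 cannot in general unfold a predicate whose clauses have local variables.

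**Lemma 4.** *Consider a sequence whose initial and current programs are built on a base $B$, and in which $g$ occurs initially. Suppose that $\sigma$ is a level mapping on $B$, with values below $\sigma(g)$. Let $\gamma$ be a guarded clause that is not a pending definition. Suppose that $\pi$ is a level mapping with values 0 and 1, which is 0 on $B$ and $g$, and 1 on the head of $\gamma$.*

*Let $\mathcal F$ be a finite set of goals over $B$ such that*
$$\mathrm{Th}(\mathcal D)\cup\mathrm{Comp}(B)\cup\{\neg\exists(F)\mid F\in\mathcal F\}$$
*refutes the $B$-part of $\gamma$. Then $\gamma$ can be safely replaced by finitely many guarded clauses, each containing an instance of a member of $\mathcal F$. In particular, if $\mathcal F$ is empty, then $\gamma$ can be deleted.*

*Proof.* Call a clause $H\leftarrow c\wedge G$ *closed* if one of the following holds.

- **(C1)** $c$ is unsatisfiable, or $G$ contains $r(t)$ and $\neg r(u)$ and $c$ entails $t=u$.
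- **(C2)** For some clause $r(X)\leftarrow d\wedge G'$ of $B$ and some substitution $\vartheta$, the goal $G$ contains $\neg r(X\vartheta)\wedge G'\vartheta$, and $c$ entails $d\vartheta$.
- **(C3)** $G$ contains an instance of a member of $\mathcal F$.

Clauses of type (C1) are deleted by R7. We delete a clause of type (C2) as follows, writing $t$ for $X\vartheta$.

1. For each clause $r(X)\leftarrow d_i\wedge G_i$ with local variables, introduce $k_i(X)\leftarrow d_i\wedge G_i$, with $\pi(k_i)=0$. Fold that clause into $r(X)\leftarrow k_i(X)$.
2. The clauses for $r$ now have no local variables, so we can unfold $\neg r(t)$. The positive literals added belong to $B$, so (S2) holds.
3. If the clause mentioned in (C2) has no local variables, then each derived clause contains complementary literals. Delete it by law (1).
4. Otherwise that clause corresponds to some $k_i$, and each derived clause contains $\neg k_i(t)\wedge G'\vartheta$. Add $H\leftarrow c\wedge k_i(t)\wedge\neg k_i(t)$, which is locally stratified because $k_i$ lies below $g$. Unfold its positive literal. The result subsumes all the derived clauses, so laws (5), (8), and (10) delete them. Fold the added clause back, and delete it by law (1).
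5. Restore the clauses for $r$ by unfolding the atoms $k_i(X)$. Then unfold each definition of a $k_i$ w.r.t. a positive literal, which exists because $B$ is a base. This establishes (S3).

It remains to reduce $\gamma$ to closed clauses. We use four operations:

- split on an atom over $B$, by Lemma 2;
- split on a constraint $d$ and its negation, by law (9);
- conjoin $(\exists Y d)\rightarrow d\{Y/Z\}$, with $Z$ fresh, by law (8);
- if an atom over $B$ occurs twice, unfold one occurrence.

Fix a schedule in which each operation recurs infinitely often for each choice of atom, or of $d$ and $Y$. Apply the schedule to $\gamma$ and its descendants, stopping at closed clauses. This gives a finitely branching tree. If the tree is finite, we are done.

Otherwise, by König's lemma, it has an infinite branch. The constraints entailed along this branch form a complete, consistent extension of $\mathrm{Th}(\mathcal D)$ with witnesses. By Henkin's construction, the terms modulo entailed equality form a model of these constraints. Interpret the predicates of $B$ by the positive literals on the branch.

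Every atom is decided and (C1) never holds, so all literals over $B$ on the branch are true. Repeated splitting provides arbitrarily many copies of each of them. Since (C2) never holds, the clauses of $B$ are true. Every true atom is eventually unfolded, so $\mathrm{Comp}(B)$ is true. Since (C3) never holds, no member of $\mathcal F$ is satisfied. But the $B$-part of $\gamma$ is satisfied, contrary to the hypothesis. ∎

*Proof of Proposition 3.* The refutation uses finitely many induction axioms. For each of them, and each $r$ in its component $S$, use Lemma 1 to add to $B$ the clauses for
$$u_r(X,Z)=[\mathit{Cl}(Z)\wedge\neg\varphi_r(X,Z)].$$
Apply Lemma 4 with the goals $\neg\mathit{nat}(N)$ and $r(X)\wedge u_r(X,Z)$. The clauses containing an instance of the first goal are deleted by R9′. We delete each remaining clause $\eta$ in a sequence of its own.

Let $B_0$ be the part of $B$ whose predicates neither belong to $S$ nor depend on it. Let $\pi$ be 0 on $B_0$ and $g$, and 1 elsewhere. For each $r\in S$ introduce
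$$\mathit{bad}_r(X,Z)\leftarrow r(X)\wedge u_r(X,Z)\wedge\neg g.$$
Fold $\eta$ with the appropriate definition. Then unfold $r(X)$ in each definition, as (S3) requires. We obtain clauses of the form
$$\mathit{bad}_r(X,Z)\leftarrow d\wedge G\wedge r_1(t_1)\wedge\dots\wedge r_m(t_m)\wedge u_r(X,Z)\wedge\neg g,$$
where each $r_i$ is in $S$ and $G$ is a goal over $B_0$.

Split each such clause on all the atoms $u_{r_i}(t_i,Z)$. The branch in which they are all negative asserts $\mathit{Cl}(Z)$, $d\wedge G$, every $\varphi_{r_i}(t_i,Z)$, and $\neg\varphi_r(X,Z)$. This is contradictory, so Lemma 4 for $B_0$ deletes that branch. Every other branch contains some $r_i(t_i)\wedge u_{r_i}(t_i,Z)\wedge\neg g$, which we fold into $\mathit{bad}_{r_i}(t_i,Z)$.

All the predicates $\mathit{bad}_r$ are now useless. Delete their clauses by R8, and then delete the folded version of $\eta$ by unfolding. ∎

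### 7.3 Appendix C

*Proof of Proposition 4.* We build a predicate that follows the moves of the machine. We then close its recursion across the jumps through two negations, and cancel the negations as in Example 1.

*Preparation.* By Lemma 1, extend the base by the following clauses, where $s$, $\mathit{run}$, and $h$ are fresh and $h$ has no clauses.

$$
\begin{array}{ll}
s(C)\leftarrow j(C,C')\wedge b(N,C')\\
\mathit{run}(C)\leftarrow c_i\wedge\mathit{run}(t_i)&\text{for each move}\\
\mathit{run}(C)\leftarrow s(C)\wedge\neg h(C)&\text{(the exit clause)}
\end{array}
$$

The theory $\mathrm{Ind}$ of the extended base proves $b(N,C)\rightarrow\mathit{run}(C)$, by induction on $N$. So Lemma 2 and Proposition 3 let us insert an atom of $\mathit{run}$ into $\gamma$. It now suffices to delete all clauses for $\mathit{run}$.

Let $B_0$ consist of the clauses for $s$ and for the predicates on which it depends. Let $\rho$ be the ranking, bounded by $\alpha=\omega\cdot n+1$. Choose $\sigma$ to be a level mapping with values below some $m\in\mathbb N$ on $B_0$ and $\mathit{nat}$, and put
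$$\sigma(g)=m,\qquad\sigma(h(C))=m+3\cdot\rho(C),\qquad\sigma(\mathit{run}(C))=\sigma(h(C))+1.$$
Here $3\cdot(\omega\cdot i+k)=\omega\cdot i+3k$. Place the remaining predicates on finitely many levels above $m+3\cdot\alpha+1$. This is a local stratification, and it is bounded below $\omega\cdot(n+1)$. We use it in two sequences.

*First sequence.* Let $\pi$ be 0 on $B_0$, $g$, and $h$, and 1 elsewhere. Introduce

$$
\begin{array}{l}
e(C,C',N)\leftarrow h(C)\\
\mathit{bad}(N,C)\leftarrow\mathit{nat}(N)\wedge b(N,C)\wedge\neg\mathit{run}(C)\wedge\neg g
\end{array}
$$

By R1, the two heads have strata $\sigma(h(C))$ and $\sigma(h(C))+2$. By law (1), add
$$e(C,C',N)\leftarrow j(C,C')\wedge\mathit{bad}(N,C')\wedge\neg\mathit{bad}(N,C').\tag{1}$$
This clause is locally stratified, because $j(C,C')$ implies $\sigma(h(C))\ge\sigma(h(C'))+3$. Unfold its positive literal.

Next, in the definition of $\mathit{bad}$, unfold $\mathit{nat}(N)$ and then $\neg\mathit{run}(C)$. The first step satisfies (S3). The second adds no positive literal other than $h(C)$, so it satisfies (S2). Delete the clauses containing $h(C)$ by unfolding. Each remaining clause contains $\neg s(C)$ and, for each move, either $\neg c_i$ or $c_i\wedge\neg\mathit{run}(t_i)$. There are two cases.

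- The clause contains $b(0,C)$. Since $\mathrm{Comp}(B_0)$ proves $b(0,C)\rightarrow s(C)$, Lemma 4 deletes it.
- The clause contains $\mathit{nat}(N)\wedge b(N+1,C)$. Split it on $b(N,t_i)$ for each $i$ such that it contains $c_i\wedge\neg\mathit{run}(t_i)$. The branch in which all these atoms are negative contradicts $\Theta_\beta$, which follows from $b(N+1,C)$, so Lemma 4 deletes it. In every other branch we can fold to obtain some $\mathit{bad}(N,t_i)$.

Thus $\mathit{bad}$ is useless. Delete its clauses, and unfold the literal $\neg\mathit{bad}(N,C')$ left over from (1). The clauses for $e$ are now

$$
\begin{array}{l}
e(C,C',N)\leftarrow h(C)\\
e(C,C',N)\leftarrow j(C,C')\wedge\mathit{nat}(N)\wedge b(N,C')\wedge\neg\mathit{run}(C')\wedge\neg g
\end{array}
$$

Finally, unfold $s(C)$ in the exit clause, and apply R6 with the definition of $e$. We obtain
$$\mathit{run}(C)\leftarrow j(C,C')\wedge b(N,C')\wedge\neg e(C,C',N).\tag{2}$$

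*Second sequence.* Take $\pi=\sigma$. We shall not use R5, so this sequence is safe. The clauses for $e$ have no local variables, so we can unfold the negative literal of (2). We obtain the four clauses
$$\mathit{run}(C)\leftarrow j(C,C')\wedge b(N,C')\wedge\neg h(C)\wedge L,$$
where $L$ is $\neg\mathit{nat}(N)$, $\neg b(N,C')$, $g$, or $\mathit{run}(C')$. Delete the first three by R9′, law (1), and R3, respectively.

Now $\mathit{run}$ is useless. Delete its clauses, and delete $\gamma$ by unfolding. The program is stratified again, so R2 can remove the auxiliary predicates. ∎

*Proof of Proposition 5.* Consider the formulas $\theta(x)$ obtained from $\Pi_1$ formulas by prefixing $\exists$ and $\forall$ alternately. For each of them we construct a $\Sigma_1$ relation $u\succ_x v$ and an arithmetical formula $I_x(u)$ with two properties:

- **(i)** PA proves $\neg\theta(x)\rightarrow I_x(0)$ and $I_x(u)\rightarrow\exists v\,(u\succ_x v\wedge I_x(v))$.
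- **(ii)** If $\theta(x)$ is true, then $\succ_x$ is well-founded below the node 0. The rank of 0 is at most $\omega\cdot i$ if $\theta$ is $\Pi_{2i+1}$, and below $\omega\cdot i$ if $\theta$ is $\Sigma_{2i}$.

*Case 1: $\theta$ is $\Pi_1$.* Let both $u\succ_x v$ and $I_x(u)$ be $\neg\theta(x)$.

*Case 2: $\theta$ is $\exists y\,\theta'(x,y)$, with $\theta'$ in $\Pi_{2i-1}$.* The nodes are finite sequences, and 0 codes the empty sequence. Put
$$\langle u_0,\dots,u_{m-1}\rangle\succ_x\langle v_0,\dots,v_{m-1},0\rangle\quad\text{iff}\quad u_y\succ_{x,y}v_y\text{ for all }y<m.$$
Let $I_x(\langle u_0,\dots,u_{m-1}\rangle)$ be $\neg\theta(x)\wedge\forall y<m\;I_{x,y}(u_y)$. Property (i) follows by finite choice in PA.

Suppose that $\theta'(x,y)$ is true. A node of length $y+1$ reachable from 0 has last entry 0, and every further step descends in that entry. So its rank is at most $\omega\cdot(i-1)$. Hence the rank of 0 is at most $\omega\cdot(i-1)+y+1$.

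*Case 3: $\theta$ is $\forall y\,\theta'(x,y)$, with $\theta'$ in $\Sigma_{2i}$.* The nodes are 0 and the pairs $(y,u)$, coded by positive numbers. Put $0\succ_x(y,0)$ for all $y$, and $(y,u)\succ_x(y,v)$ iff $u\succ_{x,y}v$. Let $I_x(0)$ be $\neg\theta(x)$, and let $I_x((y,u))$ be $I_{x,y}(u)$. Both properties follow from those for $\theta'$.

Apply this construction to $\varphi$, and restrict $\succ$ and $I$ to the nodes reachable from 0. The relation is still $\Sigma_1$, property (i) still holds, and every node $v$ has a rank $\mathrm{rk}(v)\le\omega\cdot n$. In PA, write $u\succ v$ as $\exists z\,\chi(u,v,z)$, with $\chi$ bounded.

Take a deterministic register machine whose instructions are zero, increment, copy, and branch on equality. Choose it so that it never writes to its three input registers and, provably in PA, accepts $(u,v,z)$ iff $\chi(u,v,z)$. Its instructions are moves in the sense of Definition 4, and its accepting configurations have no moves. Write $v(C)$ for the second input register of a configuration $C$.

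Let $j(C,C')$ say that $C$ is accepting and that $C'$ is the initial configuration for an input $(v(C),v',z')$, for some $v'$ and $z'$. This is a constraint. Define
$$\rho(C)=\begin{cases}\mathrm{rk}(v(C))+1&\text{if the moves lead from }C\text{ to acceptance},\\0&\text{otherwise.}\end{cases}$$
Moves preserve $\rho$. Suppose that $j(C,C')$ holds. If $C'$ leads to acceptance, then $v(C)\succ v(C')$, and otherwise $\rho(C')=0$. In both cases $\rho(C)>\rho(C')$. So $\rho$ is a ranking bounded by $\omega\cdot n+1$.

Let $\beta(N,C)$ say that $I(v(C))$ holds and that $C$ reaches acceptance in exactly $N$ moves. The first conjunct of $\Theta_\beta$ is immediate. By (i), PA proves that if $I(u)$ holds, then $\beta(N,C')$ holds for some $N$ and some initial configuration $C'$ with first input $u$. Taking $u=v(C)$ gives the second conjunct of $\Theta_\beta$. Taking $u=0$ gives $\neg\varphi\rightarrow\exists N\,\exists C\,\beta(N,C)$. ∎
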